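# A Short Regret Analysis of Large-Scale Optimistic Adaptive Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive submodular functions can be maximized while the distribution of item states is being learned. When this distribution follows a generalized linear model, Gabillon *et al.* (2014) bound the regret of an optimistic algorithm, LinOASM, by a quantity that is polylogarithmic in time. In this paper, we give a short and self-contained proof of their bound. The key idea is to charge the regret of each episode to the growth of one determinant, so that the sum over episodes telescopes. The proof has one lemma and imports no concentration inequality. It also improves the bound, by turning a sum over the steps of an episode into a maximum. Finally, we show that the published statement needs two mild side conditions. Our own bound needs neither.

## 1 Introduction

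Many interactive problems, such as choosing questions for a user or sensors to activate, have diminishing returns. Adaptive submodularity (Golovin and Krause 2011) formalizes this property and guarantees that a greedy policy is near optimal.

The greedy policy needs the distribution of item states, which is often unknown. Gabillon *et al.* (2014) proposed LinOASM, an algorithm that learns this distribution from $d$ features of the items. Their main theorem bounds its regret in $n$ episodes by $O(d^2\log^3 n)$. The proof counts mistakes separately at each of the $K$ steps of an episode, splits each count at a threshold, and bounds the counts by sums of squared confidence widths. It has four lemmas. Three of them defer to other work, and one of those rests on the theory of self-normalized processes.

This paper has three contributions. First, we replace the counting argument by one inequality per episode. The first mistake in an episode determines how much can be lost, and it also forces the determinant of the Gram matrix to grow. We compare these two quantities directly. The same determinant controls the estimation error, through a calculation on one observation at a time. The complete proof is in Appendix A and relies on no result about bandits or submodular maximization.

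Second, our bound is stronger. Since each episode is charged once, we pay for the hardest step rather than for all $K$ steps.

Finally, we clarify when the published bound holds. Read literally, it fails when the horizon is very short, and when the features are very large relative to the regularizer. We state conditions that exclude these cases and show by examples that neither can be dropped.

## 2 Adaptive Submodularity

Let $I=\{1,\dots,L\}$ be a set of *items* and $\phi\in\{-1,1\}^L$ be their random *state*. Choosing $A\subseteq I$ yields the return $f(A,\phi)$, where $f(\emptyset,\phi)=0$. An *observation* $\mathbf y\in\{-1,0,1\}^L$ records the states of the items in $\mathrm{dom}(\mathbf y)=\{i:\mathbf y[i]\ne0\}$. We write $\phi\sim\mathbf y$ and $\mathbf y'\succeq\mathbf y$ when $\phi$ and $\mathbf y'$, respectively, agree with $\mathbf y$ on $\mathrm{dom}(\mathbf y)$. The *expected gain* of item $i$ given $\mathbf y$ is:

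$$g_i(\mathbf y)=\mathbb E_\phi\big[f(\mathrm{dom}(\mathbf y)\cup\{i\},\phi)-f(\mathrm{dom}(\mathbf y),\phi)\mid\phi\sim\mathbf y\big].$$

**Definition 1.** *The function $f$ is adaptive monotonic and submodular when:*

$$0\le g_i(\mathbf y')\le g_i(\mathbf y)\qquad\text{for all }\mathbf y'\succeq\mathbf y\text{ and }i\notin\mathrm{dom}(\mathbf y').\tag{1}$$

We assume this property throughout. A *policy* $\pi$ maps the current observation to a new item, whose state is then revealed. We denote by $\pi_K(\phi)$ the first $K\le L$ items that it chooses in state $\phi$. The *greedy policy* is:

$$\pi^g(\mathbf y)=\arg\max_{i\notin\mathrm{dom}(\mathbf y)}g_i(\mathbf y).$$

All ties in this paper are broken by a fixed rule.

## 3 Optimistic Learning with Generalized Linear Models

Sections 3.1 and 3.2 restate the model and algorithm of Gabillon *et al.* (2014). Our results begin in Section 3.3.

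### 3.1 Model

Item $i$ has a known feature vector $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_2\le c$. The states of the items are independent, and item $i$ is in state $1$ with probability:

$$p_i=\mu(\mathbf x_i^\top\theta^*),\qquad\mu(u)=1/(1+e^{-u}).$$

The unknown vector $\theta^*$ lies in a compact convex set $\Theta$ and satisfies $\|\theta^*\|_2\le S$. The function $\mu$ is $z_\mu$-Lipschitz, and $c_\mu=\inf_{\theta\in\Theta,i}\dot\mu(\mathbf x_i^\top\theta)$ lies in $(0,1]$. Our proof applies unchanged to any other increasing, continuously differentiable, and Lipschitz mean function, with $c_\mu\in(0,1]$ a lower bound on its slope at these points.

An item in state $-1$ has zero expected gain. Hence $g_i(\mathbf y)=p_i\bar g_i(\mathbf y)$, where $\bar g_i(\mathbf y)\ge0$ is the known expected gain of the item in state $1$.

In episode $t$, a fresh state $\phi_t$ is drawn and the learner follows a policy $\pi^t$ for $K$ steps. Its *expected cumulative regret* is:

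$$R(n)=\sum_{t=1}^n\mathbb E\big[f(\pi^g_K(\phi_t),\phi_t)-f(\pi^t_K(\phi_t),\phi_t)\big].$$

### 3.2 Algorithm

Let $i_{s,k}$ be the item chosen at step $k$ of episode $s$, and let $\|\mathbf u\|_M=\sqrt{\mathbf u^\top M\mathbf u}$. Before episode $t$, LinOASM forms:

$$M_t=\lambda I_d+\sum_{s<t}\sum_{k=1}^K\mathbf x_{i_{s,k}}\mathbf x_{i_{s,k}}^\top,\qquad h_t(\theta)=\lambda\theta+\sum_{s<t}\sum_{k=1}^K\mu(\mathbf x_{i_{s,k}}^\top\theta)\,\mathbf x_{i_{s,k}},$$

where $\lambda>0$. It computes the regularized maximum-likelihood estimate $\hat\theta_t$ and its projection $\tilde\theta_t$, which are defined by:

$$h_t(\hat\theta_t)=\sum_{s<t}\sum_{k=1}^K\mathbb 1\{\phi_s[i_{s,k}]=1\}\,\mathbf x_{i_{s,k}},\qquad\tilde\theta_t=\arg\min_{\theta\in\Theta}\|h_t(\theta)-h_t(\hat\theta_t)\|_{M_t^{-1}}.\tag{2}$$

At step $k$, given observation $\mathbf y$, it chooses the item $i\notin\mathrm{dom}(\mathbf y)$ with the largest *index*:

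$$U_i(\mathbf y)=\Big[\mu(\mathbf x_i^\top\tilde\theta_t)+\rho_{k,t}\|\mathbf x_i\|_{M_t^{-1}}\Big]\bar g_i(\mathbf y).$$

The radius depends on a parameter $\delta\in(0,1]$ and is:

$$\rho_{k,t}=\frac{4z_\mu\kappa}{c_\mu}\Big(\sqrt{Q_{tK+k}}+\sqrt\lambda\,S\Big),\tag{3}$$

where $\kappa=3+2\log(1+2c^2/\lambda)$ and $Q_m=2d\log(m)\log(2mnK/\delta)$.

### 3.3 Analysis

Let $\mathcal Y_k$ be the set of observations that $\pi^g$ can reach in $k-1$ steps, and let $\Delta_i(\mathbf y)=g_{\pi^g(\mathbf y)}(\mathbf y)-g_i(\mathbf y)$ be the *gap* of item $i$. The cost of a mistake at step $k$ and the hardness of that step are:

$$G_k=(K-k+1)\max_{\mathbf y\in\mathcal Y_k}\max_i g_i(\mathbf y),\qquad H_k=\max_{\mathbf y\in\mathcal Y_k}\ \max_{i\ne\pi^g(\mathbf y)}\frac{\bar g_i^2(\mathbf y)}{\Delta_i^2(\mathbf y)}.$$

The gaps in $H_k$ are taken to be positive, since the bounds are otherwise infinite or undefined. We abbreviate:

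$$\rho=\rho_{K,n},\qquad r=c^2nK/\lambda,\qquad B=\rho^2\max_kG_kH_k.$$

**Theorem 1.** *Let $C=B$ if $\lambda\ge\max_i\|\mathbf x_i\|_2^2$, and $C=\max\{B,G_1\}$ otherwise. For all $\lambda>0$, $\delta\in(0,1]$, and $n\ge1$, LinOASM satisfies:*

$$R(n)\le3Cd\log(1+r/d)+G_1\delta.$$

*Proof.* See Appendix A. The idea is as follows. An episode whose first mistake is at step $k$ costs at most $G_k$ in expectation. If the estimate $\tilde\theta_t$ is accurate, this mistake increases $\log\det M_t$ by at least $G_k/(3C)$. The total increase in $n$ episodes is at most $d\log(1+r/d)$. ■

The bound in Theorem 1 of Gabillon *et al.* (2014) follows with its original constants.

**Corollary 1.** *Suppose that (i) $r\ge1.4$, and (ii) $\lambda\ge\max_i\|\mathbf x_i\|_2^2$ or $B\ge G_1$. Then:*

$$R(n)\le\sum_{k=1}^KG_k(\ell_k+n\delta),\qquad\ell_k=\lceil d/K\rceil+8d\rho^2H_k\log\frac{c^2nK}{\lambda}.\tag{4}$$

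*Proof.* By (ii), $C=B\le\rho^2\sum_kG_kH_k$. The ratio $r^8/(1+r)^3$ increases with $r$ and exceeds $1$ at $r=1.4$. So (i) gives $3\log(1+r/d)\le8\log r$. ■

For $\delta=1/n$, both bounds are $O(d^2\log^3n)$. Theorem 1 has no warm-up term $\lceil d/K\rceil$, and its failure term is $G_1\delta$ instead of $n\delta\sum_kG_k$. It also has a maximum over steps in place of a sum. When all steps have the same hardness and the same largest gain, this saves a factor of $(K+1)/2$.

### 3.4 Side Conditions

Gabillon *et al.* (2014) state Equation 4 under the single hypothesis $\lambda\ge d^2$. Both conditions of Corollary 1 correspond to assumptions that are implicit in their Lemma 4.

That lemma bounds a positive sum by $2d\log r$, which presupposes that $r$ is large enough. Condition (i) makes this explicit. For $\lambda=c^2$, it says only that $nK\ge2$. We have not optimized the constant $1.4$, and for smaller $r$ we claim only Theorem 1.

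The hypothesis $\lambda\ge d^2$ is used in that lemma together with $\|\mathbf x_i\|_2\le d$. These inequalities imply the first alternative in condition (ii). The second alternative covers features of any size. In particular, for any $\lambda>0$ and any fixed problem with $B>0$, both conditions hold for all large $n$.

## 4 Examples

We now show that Equation 4 can fail under $\lambda\ge d^2$ when either condition is removed. This section is not needed for the proof of Theorem 1.

In both examples, $K=1$, $\Theta=\{0\}$, $S=1$, $z_\mu=c_\mu=1/4$, and:

$$f(A,\phi)=\sum_{i\in A}b_i\mathbb 1\{\phi[i]=1\}.$$

The best item has weight $b_i=2$ and a zero feature vector, so both its index and $G_1$ equal $1$. Every other item has weight $\varepsilon\le1$ and gap $1-\varepsilon/2$. Its index is $\varepsilon(1/2+\rho_{1,t}\|\mathbf x_i\|_{M_t^{-1}})$, where $\rho_{1,t}\ge12\sqrt\lambda$. We call $\|\mathbf x_i\|_{M_t^{-1}}$ the *width* of the item.

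### 4.1 Short Horizon

Let $d=c=\varepsilon=1$, $\lambda=n\ge5$, and $\delta=1/n$, so that $r=1$. There is one suboptimal item, with feature $1$. Since $M_t\le2n$, its index always exceeds $8$. Therefore $R(n)=n/2$, while the right-hand side of Equation 4 is $2$. By continuity, the bound also fails when $\lambda$ is slightly below $n$, that is, for some $r>1$.

### 4.2 Large Features

Let $\lambda=d^2$, $n=d+1$, $\delta=1/n^2$, $\varepsilon=(2/3)^{d-1}$, and $c=2^d\sqrt\lambda/\varepsilon$. There are $d+1$ suboptimal items. Their features are modeled on Kahan's example for pivoted factorization (Kahan 1966):

$$\mathbf x_j=c\Big(2^{-j}\mathbf e_j-\tfrac12\sum_{i<j}2^{-i}\mathbf e_i\Big),\qquad j=1,\dots,d+1,$$

where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis and $\mathbf e_{d+1}=0$.

By induction, item $t$ is chosen in episode $t\le d$. Indeed, $M_t$ is block diagonal and acts as $\lambda$ times the identity on coordinates $t,\dots,d$. Each $\mathbf x_j$ with $j>t$ agrees with $\mathbf x_t$ on the first $t-1$ coordinates and has a smaller norm on the rest, so its width is smaller. The items $j<t$ have width at most $1$. Item $t$ has width at least $1/\varepsilon$, and thus the largest index.

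For the last episode, let $q_1=1$, $q_j=\frac12\sum_{i<j}q_i$, and $\mathbf u=\sum_{j\le d}2^jq_j\mathbf e_j$. Then $\sum_{j\le d}q_j=1/\varepsilon$, so $\lambda\|\mathbf u\|_2^2\le c^2$. Moreover, $\mathbf u^\top\mathbf x_1=c$ and $\mathbf u^\top\mathbf x_j=0$ for $2\le j\le d$. It follows that:

$$\|\mathbf x_{d+1}\|_{M_{d+1}^{-1}}\ge\frac{|\mathbf u^\top\mathbf x_{d+1}|}{\|\mathbf u\|_{M_{d+1}}}\ge\frac{c/(2\varepsilon)}{\sqrt2\,c}>\frac1{3\varepsilon}.$$

So the best item is missed again, and $R(n)=d+1-o(1)$ as $d\to\infty$. On the other hand, $H_1\le4\varepsilon^2$ is exponentially small, while $\rho$ and $\log r$ grow polynomially in $d$. Hence the right-hand side of Equation 4 is $d+o(1)$.

## 5 Related Work

The algorithm and Equation 4 are due to Gabillon *et al.* (2014). Attributing regret to the first deviation from the greedy policy is an idea of Gabillon *et al.* (2013), which we keep and prove again. The projected estimator, and the use of the monotonicity of $h_t$ to analyze it, come from Filippi *et al.* (2010). Their confidence bound rests on an inequality of de la Peña, Klass, and Lai (2004).

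The growth of the determinant is a standard measure of progress in linear bandits (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). It has also been used to count rounds with a large width (Lattimore and Szepesvári 2020, Exercise 19.3; Gales, Sethuraman, and Jun 2022). Our charging inequality is a weighted form of such a count, applied to one item per episode.

The tail bound inside our Lemma 1 is not new. It is a fixed-time variant of the inequality of Abbasi-Yadkori, Pál, and Szepesvári (2011), who prove it by integrating a family of supermartingales against a Gaussian measure. Tracking the normalized error one observation at a time goes back to Dani, Hayes, and Kakade (2008), who then apply Freedman's inequality. We let a negative quadratic term absorb the noise. The same mechanism appears in derivations of confidence bounds from the regret of online regression (Abbasi-Yadkori, Pál, and Szepesvári 2012; Chen *et al.* 2026).

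We know of no later proof of Equation 4. The natural way to shorten the original proof is to substitute one of these newer confidence bounds. That retains the $K$ mistake counts, their thresholds, and the sums of squared widths. It also imports either a mixture and stopping-time argument or the regret analysis of an auxiliary learner. Our proof uses none of these.

## 6 Conclusions

We show that the regret of LinOASM is bounded by a telescoping sum of log-determinants. The argument is short and elementary, applies to every horizon and regularization parameter, and improves the published bound. It uses the radius in Equation 3 only through a loose numerical comparison, so the same proof can be used to analyze less conservative radii.

## A Proof of Theorem 1

*Proof.* Let $D_t=\log\det(M_t/\lambda)$, so that $D_1=0$. Recall that for any positive definite $V$:

$$\det(V\pm\mathbf x\mathbf x^\top)=\big(1\pm\|\mathbf x\|_{V^{-1}}^2\big)\det V.\tag{5}$$

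For any item $i$ chosen in episode $t$, we have:

$$D_{t+1}-D_t\ge\log\big(1+\|\mathbf x_i\|_{M_t^{-1}}^2\big),\qquad D_{t+1}\le d\log\Big(1+\frac{c^2tK}{d\lambda}\Big).\tag{6}$$

The first claim follows from Equation 5 by adding $\mathbf x_i\mathbf x_i^\top$ to $M_t$ before the other $K-1$ terms. The second is the AM–GM inequality for the eigenvalues of $M_{t+1}$, whose sum is at most $d\lambda+c^2tK$.

Let $\tau_t$ be the first step at which $\pi^t$ and $\pi^g$ choose different items in state $\phi_t$. If there is no such step, let $\tau_t=K+1$ and $G_{K+1}=0$. Let $E_t$ be the event that:

$$|\mu(\mathbf x_i^\top\tilde\theta_t)-p_i|\le\tfrac13\rho_{k,t}\|\mathbf x_i\|_{M_t^{-1}}\qquad\text{for all }i\text{ and }k.$$

The theorem follows from the chain:

$$R(n)\overset{(a)}{\le}\sum_{t=1}^n\mathbb E[G_{\tau_t}]\overset{(b)}{\le}\sum_{t=1}^n\mathbb E\big[3C(D_{t+1}-D_t)+G_1\mathbb 1\{\bar E_t\}\big]\overset{(c)}{\le}3Cd\log(1+r/d)+G_1\delta.$$

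*Inequality (a).* Condition on the earlier episodes, which fixes $\pi^t$. If the policies never disagree, their returns are equal. Otherwise, condition on $\tau_t=k$ and on their common observation $\mathbf y\in\mathcal Y_k$ before that step. This reveals only that $\phi_t\sim\mathbf y$. The gains of the first $k-1$ steps cancel. In each remaining step, either policy has some observation $\mathbf y'\succeq\mathbf y$ and chooses a new item $i$. Given $\mathbf y'$, its expected gain is $g_i(\mathbf y')\in[0,g_i(\mathbf y)]$, by Equation 1. So in the remaining steps, $\pi^g$ gains at most $G_k$ in expectation and $\pi^t$ gains at least $0$.

*Inequality (b).* We prove it for each episode and each outcome. We have $D_{t+1}\ge D_t$, and $G_k\le G_1$ by Equation 1. So it suffices to consider the case where $E_t$ holds and $\tau_t=k\le K$. Let $\mathbf y\in\mathcal Y_k$ be the common observation, $i=\pi^t(\mathbf y)$, $j=\pi^g(\mathbf y)$, and $w=\|\mathbf x_i\|_{M_t^{-1}}^2$. Since LinOASM prefers $i$ to $j$:

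$$g_j(\mathbf y)\le U_j(\mathbf y)\le U_i(\mathbf y)\le g_i(\mathbf y)+\tfrac43\rho\sqrt w\,\bar g_i(\mathbf y).$$

Thus $\Delta_i^2(\mathbf y)\le2\rho^2w\,\bar g_i^2(\mathbf y)$, which gives $1\le2\rho^2H_kw$ and hence $G_k\le2Cw$. If $w>1$, then $\|\mathbf x_i\|_2^2>\lambda$, and so $G_k\le G_1\le C$. In either case:

$$G_k\le2C\min\{w,1\}\le3C\log(1+w)\le3C(D_{t+1}-D_t).$$

The middle inequality uses the concavity of the logarithm and $3\log2>2$. The last is Equation 6.

*Inequality (c).* The increments sum to $D_{n+1}$, which is bounded in Equation 6. The remaining terms are bounded by Lemma 1. ■

**Lemma 1.** *For every episode $t\le n$, $P(\bar E_t)\le\delta/n$.*

*Proof.* Start from $V=\lambda I_d$ and $\xi=-\lambda\theta^*$, and process the chosen items in order. For an item $i$ chosen in episode $s$, let $\mathbf x=\mathbf x_i$ and $\eta=\mathbb 1\{\phi_s[i]=1\}-p_i$, and update:

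$$V'=V+\mathbf x\mathbf x^\top,\qquad\xi'=\xi+\eta\mathbf x.$$

The earlier observations determine $V$, $\xi$, and $\mathbf x$. Given them, $\eta\in[-1,1]$ has mean zero, because the states are independent and no item is repeated within an episode. At the start of episode $t$, we have $V=M_t$ and $\xi=h_t(\hat\theta_t)-h_t(\theta^*)$, by Equation 2.

First, we bound the change of $\Psi=\|\xi\|_{V^{-1}}^2-\log\det(V/\lambda)$ in one update. Let $\mathbf u=(V')^{-1}\xi$, $a=\mathbf x^\top\mathbf u$, and $b=\|\mathbf x\|_{(V')^{-1}}^2$. Then:

$$\begin{aligned}
\|\xi'\|_{(V')^{-1}}^2&=\mathbf u^\top\xi+2\eta a+\eta^2b,\\
\|\xi\|_{V^{-1}}^2&\ge2\mathbf u^\top\xi-\mathbf u^\top V\mathbf u=\mathbf u^\top\xi+a^2,\\
\log\det V'-\log\det V&=-\log(1-b)\ge\eta^2b.
\end{aligned}$$

The second line expands $\|\xi-V\mathbf u\|_{V^{-1}}^2\ge0$, and the third uses Equation 5. Subtracting both from the first gives $\Psi'-\Psi\le2\eta a-a^2$.

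By convexity, the conditional mean of $e^{\eta a}$ is at most $\cosh a\le e^{a^2/2}$. So no update increases $\mathbb E[e^{\Psi/2}]$. Initially $\Psi\le\lambda S^2$. By Markov's inequality, at the start of episode $t$:

$$\|\xi\|_{M_t^{-1}}^2\le\lambda S^2+D_t+2\log(n/\delta)\tag{7}$$

with probability at least $1-\delta/n$.

Second, we bound the estimation error by $\|\xi\|_{M_t^{-1}}$. For $\mathbf v=\tilde\theta_t-\theta^*$:

$$c_\mu\|\mathbf v\|_{M_t}^2\le\mathbf v^\top\big(h_t(\tilde\theta_t)-h_t(\theta^*)\big)\le2\|\mathbf v\|_{M_t}\|\xi\|_{M_t^{-1}}.$$

The left inequality holds term by term, by the mean value theorem, the convexity of $\Theta$, and $c_\mu\le1$. The right one follows from the Cauchy–Schwarz inequality, because Equation 2 puts both $h_t(\tilde\theta_t)$ and $h_t(\theta^*)$ within $\|\xi\|_{M_t^{-1}}$ of $h_t(\hat\theta_t)$ in the $M_t^{-1}$ norm. Therefore, for every item $i$:

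$$|\mu(\mathbf x_i^\top\tilde\theta_t)-p_i|\le z_\mu\|\mathbf v\|_{M_t}\|\mathbf x_i\|_{M_t^{-1}}\le\frac{2z_\mu}{c_\mu}\|\xi\|_{M_t^{-1}}\|\mathbf x_i\|_{M_t^{-1}}.\tag{8}$$

Finally, we compare this with the radius. Fix $k$ and let $m=tK+k\ge2$. Each of $d$, $d\log m$, and $\log(n/\delta)$ is at most $Q_m$, and Equation 6 gives $D_t\le d\log m+d\log(1+c^2/\lambda)$. So the right-hand side of Equation 7 is at most $\lambda S^2+\kappa Q_m$. When Equation 7 holds:

$$\frac{2z_\mu}{c_\mu}\|\xi\|_{M_t^{-1}}\le\frac{2z_\mu\sqrt\kappa}{c_\mu}\Big(\sqrt{Q_m}+\sqrt\lambda\,S\Big)=\frac{\rho_{k,t}}{2\sqrt\kappa}\le\frac{\rho_{k,t}}3,$$

because $\kappa\ge3$. Together with Equation 8, this implies $E_t$. ■
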